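\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hq}{\hat q}
\newcommand{\hs}{\hat s}
\newcommand{\hD}{\hat D}
\newcommand{\hG}{\widehat G}
\newcommand{\hH}{\widehat H}
\newcommand{\hTheta}{\widehat\Theta}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cond}{\operatorname{cond}}

\title{Gradient Descent Learns Linear Dynamical Systems\\ at the Minimax Rate}
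\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that gradient descent on the squared output error learns a linear dynamical system of order $n$, using exactly $n$ states, with excess risk $O(\sigma^2n/(NT))$ from $N$ sequences of length $T$ with sub-Gaussian inputs. This is minimax optimal, with no logarithmic factors, and improves the bound $O(\sqrt{(n^5+\sigma^2n^3)/(NT)})$ of Hardt, Ma and Recht. We keep their bounds on the modulus of the characteristic polynomial, drop their condition on its phase, and replace their projection by a smooth penalty. A preconditioned variant converges linearly. None of the bounds depends on how close the system is to one of lower order.
\end{abstract}

\section{Introduction}

A recurrent model is usually trained by running it on the inputs, comparing its outputs with the observed ones, and following the gradient of the squared error. This objective is non-convex even when the recurrence is linear. It is natural to ask whether the non-convexity has a statistical price: does gradient descent need more data than the best possible estimator?

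We study this question in the setting of Hardt, Ma and Recht~\cite{HMR}. An unknown stable system $\Theta=(A,B,C,D)$ with state $h_t\in\R^n$ turns scalar inputs into scalar outputs,
\begin{equation}\label{eq:model}
h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t+\xi_t .
\end{equation}
The inputs are independent with mean $0$ and variance $1$, and the noise has variance $\sigma^2$. We see $N$ sequences of length $T$, each started from its own unknown state. We want a system $\hTheta$ of the same order whose population risk $f(\hTheta)$, the mean squared prediction error on a new sequence, is close to $f(\Theta)$.

The main theorem of~\cite{HMR} (Theorem 5.1 and Corollary 5.2 there) concerns a class of systems called \emph{acquiescent}. For these, projected stochastic gradient descent achieves
\begin{equation}\label{eq:old}
\E f(\hTheta)\le f(\Theta)+O\Big(\sqrt{\frac{n^5+\sigma^2n^3}{NT}}\Big).
\end{equation}
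The authors ask for a better dependence on $n$, for an analysis of the empirical risk that gives linear convergence, and for a way to avoid the projection.

\subsection{Our results}

Write $q(z)=\det(I-zA)=1+a_1z+\dots+a_nz^n$. Our only structural assumption, besides stability, is a bound $\kappa$ on the \emph{condition number}
\[
\cond(q)=\max_{|z|=1}|q(z)|\Big/\min_{|z|=1}|q(z)| .
\]
Acquiescence requires $\tau_1<\Re q<\tau_2$ and $\Re q\ge(1+\tau_0)|\Im q|$ on the unit circle, for fixed positive constants $\tau_i$. It therefore implies $\cond(q)\le\sqrt2\,\tau_2/\tau_1$. It also confines the phase of $q$ to $(-\pi/4,\pi/4)$, which we do not need. For example, when $4$ divides $n$, the polynomial $(1-z^{n/4}/2)^4$ has condition number $81$ and its phase reaches $2\pi/3$.

In this introduction we treat $\kappa$ as a constant, as~\cite{HMR} treats the $\tau_i$. The formal bounds are polynomial in $\kappa$.

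\begin{theorem}[Informal]\label{thm:intro}
Let $T=\Omega(n)$. Started at zero and run without projections, gradient descent or stochastic gradient descent on the penalized output error returns, in polynomial time, a stable system with $n$ states such that
\[
\E f(\hTheta)\le f(\Theta)+O\Big(\frac{n^2+\sigma^2n}{NT}\Big).
\]
If the inputs are sub-Gaussian and $NT=\Omega(n\log(2+n/\sigma^2))$, then
\[
\E f(\hTheta)\le f(\Theta)+O\Big(\frac{\sigma^2n}{NT}\Big).
\]
For $NT\ge\sigma^2n$, no estimator improves the second bound by more than a constant factor.
\end{theorem}

The first bound needs only bounded fourth moments of the inputs, which the proof of~\eqref{eq:old} also uses. For sub-Gaussian inputs and constant $\sigma$, the number of observations needed for excess risk $\varepsilon$ falls from $O(n^5/\varepsilon^2)$ to $O(n/\varepsilon+n\log n)$. Unknown initial states cause no error floor. They only add to $\sigma^2$ a term that is exponentially small in $T/n$.

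We use the loss and the parameterization of~\cite{HMR}, with two changes to the algorithm. We reuse the samples, although Remark~\ref{rem:onepass} gives a variant that reads them once. In place of the projection, which takes $O(n^{3.5})$ operations per step, we add a penalty whose gradient takes $O(n\log n)$. We do not settle whether the method works with neither a projection nor a penalty.

\subsection{Linear convergence}

Our class contains systems whose poles and zeros nearly or exactly cancel, so the Hessian at the optimum may be singular. Preconditioning nevertheless gives a linear rate that is uniform over the class.

\begin{theorem}[Informal]
Started at zero, damped Gauss--Newton steps reach any excess risk $\varepsilon$ above the statistical error in $O(n\log^3(2n)\log(2/\varepsilon))$ iterations.
\end{theorem}

Section~\ref{sec:improper} carries the fast rate over to over-parameterized models. Section~\ref{sec:lower} proves the minimax lower bound. It also shows that gradient flow from zero can need time $\kappa^{\Omega(1)}$.

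\subsection{Related work}

The weak quasi-convexity of~\cite{HMR} is now studied under the name quasar-convexity~\cite{HSS,FXW}. With noisy gradients the general rates remain of order $1/\sqrt{k}$ after $k$ steps. The faster stochastic rates in~\cite{FXW} assume strong quasar-convexity or interpolation, and neither holds here.

Most finite-sample results since~\cite{HMR} use other algorithms. One line estimates the impulse response and then extracts a realization~\cite{OO,SBR,SRD,BLMY}. Its guarantees for recovering a system of order $n$ involve Hankel singular values or related measures of observability. Another line learns improper predictors~\cite{HSZ,MH}. The closest rate is due to Lee~\cite{Lee}. From one trajectory with Gaussian inputs, his multiscale SVD has squared $\mathcal H_2$ error $O(\sigma^2n\log^2L/T)$ plus a truncation error, and it returns an impulse response of length $L$. His bound is better than ours when $\kappa$ is large. For bounded $\kappa$ we remove the logarithms and return $n$ states.

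Stamouli, Ziemann and Pappas~\cite{SZP} prove the optimal rate for a global minimizer of the prediction error. They do not address finding it. Their burn-in time also grows with the inverse of the least eigenvalue of the information matrix, and that eigenvalue can vanish in our class. We know of no earlier proof that a gradient method attains the optimal rate uniformly over acquiescent systems.

Several of our ingredients have precedents. S\"oderstr\"om and Stoica~\cite{SS} showed that, for white inputs and sufficient model orders, the population output error has no false local minima. Lemma~\ref{lem:direction} is a quantitative statement of this kind. The change of variables behind it appears in the quasi-convex approach to model reduction of Sou, Megretski and Daniel~\cite{SMD}. Umenberger et al.~\cite{USPZT} combine a hidden convex parameterization with a regularizer to analyze policy search over filters. Foster, Sekhari and Sridharan~\cite{FSS} bound the risk of empirical stationary points through uniform convergence of gradients.

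\subsection{Proof overview}

Lemma 3.3 of~\cite{HMR} differentiates the risk along the straight line to the true parameters. The result is the squared error weighted by $\Re(q/\hq)$, where $\hq$ is the denominator of the model. The phase condition is there to keep this weight positive.

We use a different direction. A stable transfer function is determined by its real part on the unit circle, which is a ratio of trigonometric polynomials with denominator $|q|^2$. Moving along a straight line in these polynomials produces the weight $|q/\hq|^2$, which is always positive (Section~\ref{sec:frequency}). The same motion decreases a smoothed condition number of $\hq$ whenever that exceeds $\kappa$. A penalty can therefore replace the projection (Section~\ref{sec:penalty}). The direction appears only in the analysis.

To get the fast rate we apply this argument to the empirical risk. All functions involved are rational, and their coefficients decay on the scale $O(\kappa n)$ \emph{relative to their own norm}. Hence the sampling error in our directional derivative shrinks with the current error of the model. It can stop the descent only when the squared error is $O(\sigma^2n/(NT))$ (Section~\ref{sec:learning}).

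\subsection{Preliminaries}\label{sec:prelim}

Let $\T$ be the unit circle and let $\int$ denote the average over $\T$. All polynomials and power series have real coefficients. For $U=\sum_{k\ge0}U_kz^k$ we write $\ip{U,V}=\sum_kU_kV_k=\int U\bar V$ and $\|U\|^2=\ip{U,U}$. We write $\|U\|_\infty$ for the maximum modulus on $\T$, and $U_{\ge k}$, $U_{<k}$ for the tail and the head of the series. We will use the identity
\begin{equation}\label{eq:real}
\ip{U,V}=2\int\Re U\,\Re V\qquad\text{when }U(0)=V(0)=0 .
\end{equation}
We also use Bernstein's inequality, $\|g'\|_\infty\le d\|g\|_\infty$ for algebraic or trigonometric polynomials of degree at most $d$.

A polynomial $\hq$ with $\hq(0)=1$ is \emph{stable} if it has no zero in the closed unit disc. The maximum principle for $\hq$ and $1/\hq$ then gives
\begin{equation}\label{eq:modulus}
1/\cond(\hq)\le|\hq(z)|\le\cond(\hq)\qquad(|z|\le1).
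\end{equation}

As in~\cite{HMR}, we use controllable canonical form: $A$ is the companion matrix with last row $(-a_n,\dots,-a_1)$, $B$ is the last basis vector, and $C=(c_1,\dots,c_n)$. In the delay variable $z$ the transfer function is
\[
G=D+\sum_{k\ge1}CA^{k-1}Bz^k=D+H,\qquad H=s/q,\qquad s=c_nz+\dots+c_1z^n .
\]
The model has parameters $\theta=(\hat a,\hat C,\hD)\in\R^{2n+1}$, which define $\hq,\hs,\hH,\hG$ in the same way. Its error is $E=\hG-G$. By \cite[Lemma 3.5]{HMR},
\begin{equation}\label{eq:risk}
f(\hTheta)-f(\Theta)=\sum_{k<T}(1-k/T)E_k^2\le\|E\|^2 ,
\end{equation}
so it suffices to bound $\|E\|^2$. We identify a direction $d\in\R^{2n+1}$ with a triple $(d_q,d_s,d_D)$, where $d_q,d_s$ are polynomials of degree at most $n$ that vanish at $0$. The derivative of $\hG$ along $d$ is
\[
J_\theta d=d_D+(d_s-\hH d_q)/\hq .
\]

Put $x_t=0$ for $t\le0$ and $(U*x)_t=\sum_kU_kx_{t-k}$. Then $y=G*x+e$, where $e_t=\xi_t+CA^{t-1}h_1$. Following~\cite{HMR}, we run the model from the zero state and ignore the first $T_1=\lfloor T/4\rfloor$ outputs:
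\[
L_i(\theta)=\frac1{T-T_1}\sum_{t=T_1+1}^T\big((\hG*x^{(i)})_t-y^{(i)}_t\big)^2,\qquad L=\frac1N\sum_{i=1}^NL_i .
\]
We write $\sum_S$ for the sum over the $M=N(T-T_1)$ retained pairs $(i,t)$, and usually omit $i$.

We assume that all inputs are independent, with mean $0$, variance $1$ and bounded fourth moments. We assume that the noise and the initial states are jointly independent of the inputs. The noise may be correlated in time. The relevant noise level is
\[
\bar\sigma^2=\frac1M\sum_S\E e_t^2 .
\]
For centered noise and fixed initial states, $\bar\sigma^2$ is $\sigma^2$ plus the mean square of the free response after time $T_1$. By Lemma~\ref{lem:decay}, this extra term is at most $e^{-\Omega(T/(\kappa n))}$ times the average energy of the free response.

Asymptotic notation hides only absolute constants and the moment or sub-Gaussian bound of the inputs. We write $\poly(\kappa)$ for $O(\kappa^{O(1)})$.

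\section{Gradient descent and quasi-convexity along a direction}\label{sec:opt}

We relax weak quasi-convexity in two ways. The direction may vary freely with the point, and the inequality is needed only above a noise level $\nu$. Given positive definite matrices $P_\theta$, write $\|d\|_\theta^2=d^\top P_\theta d$.

\begin{definition}\label{def:benign}
Let $\Psi$ be continuously differentiable near a compact set $\cU$. We call $\Psi$ \emph{$(\beta,R,\nu)$-benign} on $\cU$ for $P_\theta$ if the following hold.
\begin{enumerate}
\item[(a)] $\Psi\ge3$ on the boundary of $\cU$.
\item[(b)] $\Psi(\theta+d)\le\Psi(\theta)+\ip{\nabla\Psi(\theta),d}+\frac\beta2\|d\|_\theta^2$ whenever the segment $[\theta,\theta+d]$ lies in $\cU$.
\item[(c)] If $\theta\in\cU$ and $\Psi(\theta)>\nu$, then some $v$ with $\|v\|_\theta\le R$ has $\ip{\nabla\Psi(\theta),v}\ge\Psi(\theta)$.
\end{enumerate}
\end{definition}

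\begin{proposition}\label{prop:opt}
Let $\Psi$ be $(\beta,R,\nu)$-benign with $\nu\ge0$, and let $\theta_0\in\cU$ satisfy $\Psi(\theta_0)\le2$.
\begin{enumerate}
\item[(i)] The iterates $\theta_{j+1}=\theta_j-\beta^{-1}P_{\theta_j}^{-1}\nabla\Psi(\theta_j)$ stay in $\cU$, and $\Psi(\theta_k)\le\max\{\nu,2\beta R^2/k\}$.
\item[(ii)] Let $P_\theta=I$ and $\theta_{j+1}=\theta_j-\gamma g_j$. Suppose that, whenever $\theta_j\in\cU$, the vector $g_j$ has conditional mean $\nabla\Psi(\theta_j)$ and norm at most $\Gamma$. For $0<\varepsilon\le1/10$ take $k\ge9R^4(\beta\Gamma^2+\Gamma^4)/\varepsilon^7$ and $\gamma=3R^2/(\varepsilon^2k)$. With probability at least $1-\varepsilon$, the first $k$ iterates stay in $\cU$ and $\Psi(\theta_k)\le\nu+4\varepsilon$.
\end{enumerate}
\end{proposition}

The proof is a variant of the usual descent argument and is given in Appendix~\ref{app:opt}.

\section{A descent direction in frequency domain}\label{sec:frequency}

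The next lemma is the core of the paper. It holds for every pair of stable systems, including those with pole-zero cancellations. The descent direction is $-v$.

\begin{lemma}\label{lem:direction}
Let $q$ and $\hq$ be stable. On $\T$ put $\omega=\mu|q/\hq|^2$, with $\mu>0$ chosen so that $\min\omega=1$. There is a direction $v$ such that
\begin{enumerate}
\item[(i)] $\ip{J_\theta v,E}\ge\|E\|^2$ and $\|J_\theta v\|\le\|\omega\|_\infty\|E\|$;
\item[(ii)] on $\T$, the derivative of $|\hq|^2$ along $v$ is $\big(\int\omega\big)|\hq|^2-\omega|\hq|^2$;
\item[(iii)] $\|v\|\le O\big(\|\omega\|_\infty\|\hq\|_\infty\log(2n)\big)\,(1+\|G\|+\|\hG\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the linear map $u\mapsto\Re(u\bar{\hq})$ from polynomials of degree at most $n$ to cosine polynomials of degree at most $n$. If $\Re(u\bar{\hq})=0$ on $\T$, then $u/\hq$ is analytic on the closed disc with zero real part on $\T$. It is then an imaginary constant, and it is real at $0$, so $u=0$. Both spaces have dimension $n+1$, so the map is a bijection. We may thus define $u$ and then $w$ by
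\[
\Re(u\bar{\hq})=\tfrac\mu2|q|^2,\qquad \Re(w\bar{\hq})=\Re(\hs\bar u)-\mu\Re(s\bar q).
\]
Let $\phi=u/\hq$. Dividing by $|\hq|^2$ gives $\Re\phi=\omega/2$ and $\Re(w/\hq)=\Re(\hH\bar\phi)-\omega\Re H$. Hence $W=w/\hq+\hH\phi$ satisfies
\begin{equation}\label{eq:key}
\Re W=\Re\big(\hH(\phi+\bar\phi)\big)-\omega\Re H=\omega\,\Re(\hH-H)\qquad\text{on }\T .
\end{equation}
Define
\[
v_q=u(0)\hq-u,\qquad v_s=w+u(0)\hs-w(0)\hq,\qquad v_D=\hD-D .
\]
Both polynomials have degree at most $n$ and vanish at $0$. Since $\hH\hq=\hs$ and $W(0)=w(0)$,
\begin{equation}\label{eq:Jv}
(v_s-\hH v_q)/\hq=W-W(0).
\end{equation}

We have $E=v_D+(\hH-H)$, and $\Re(\hH-H)$ has mean zero. So \eqref{eq:real}, \eqref{eq:key} and $\omega\ge1$ give
\begin{align*}
\ip{J_\theta v,E}&=v_D^2+2\int\omega\,\big(\Re(\hH-H)\big)^2\ge\|E\|^2,\\
\|J_\theta v\|^2&\le v_D^2+2\int(\Re W)^2\le\|\omega\|_\infty^2\|E\|^2 .
\end{align*}
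This proves (i). For (ii), the derivative is $2\Re(v_q\bar{\hq})=2u(0)|\hq|^2-\mu|q|^2$, and $2u(0)=2\phi(0)=\int\omega$.

For (iii), let $\rho=n/(n+1)$. The Schwarz integral formula recovers $\phi$ from its real part and gives
\[
\max_{|z|=\rho}|\phi|\le\|\omega\|_\infty\int|1-\rho z|^{-1}=O(\|\omega\|_\infty\log(2n)).
\]
A polynomial of degree at most $n$ satisfies $\|u\|_\infty\le\rho^{-n}\max_{|z|=\rho}|u|$, and $\rho^{-n}<3$. As $u=\phi\hq$, we get $\|v_q\|_\infty=O(\|\omega\|_\infty\|\hq\|_\infty\log(2n))$. Finally $|v_D|\le\|E\|$, and~\eqref{eq:Jv} gives $\|v_s\|\le\|\hq\|_\infty\|J_\theta v\|+\|\hG\|\|v_q\|_\infty$.
\end{proof}

\section{An effective penalty for the condition number}\label{sec:penalty}

From now on $q$ is stable and $\cond(q)\le\kappa$. Let $m=2^r$ be the least power of two with $m\ge100\kappa n$. For a positive function $b$ on the $m$-th roots of unity, define the power means
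\[
\cM_+(b)=\Big(\frac1m\sum_{z^m=1}b(z)^r\Big)^{1/r},\qquad \cM_-(b)=\Big(\frac1m\sum_{z^m=1}b(z)^{-r}\Big)^{-1/r}.
\]

\begin{definition}
The \emph{smoothed condition number} and the \emph{penalty} are
\[
K(\hq)=\Big(\frac{\cM_+(|\hq|^2)}{\cM_-(|\hq|^2)}\Big)^{1/2},\qquad \Phi(\theta)=\max\Big\{0,\ \frac{K(\hq)^2}{\kappa^2}-1\Big\}^2 .
\]
\end{definition}

Since $K\le\cond$, the penalty vanishes at the true parameters and at $\theta=0$. Its gradient takes two fast Fourier transforms of length $m$.

\begin{lemma}\label{lem:penalty}
Let $\hq$ be stable.
\begin{enumerate}
\item[(i)] If $K(\hq)\le2\kappa$, then $\cond(\hq)\le5\kappa$.
\item[(ii)] The direction of Lemma~\ref{lem:direction} satisfies $\ip{\nabla\Phi(\theta),v}\ge2\Phi(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $m^{1/r}=2$, we have $\cM_+(b)\ge\frac12\max b$ and $\cM_-(b)\le2\min b$. So the values of $|\hq|$ on the grid differ by a factor of at most $2K\le4\kappa$. By Bernstein's inequality, $\hq$ changes by at most $(\pi n/m)\|\hq\|_\infty\le0.032\|\hq\|_\infty/\kappa$ between a point of $\T$ and the nearest grid point. Therefore
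\[
\frac{\min_\T|\hq|}{\|\hq\|_\infty}\ge\frac{0.968}{4\kappa}-\frac{0.032}{\kappa}\ge\frac1{5\kappa}.
\]

(ii) We may assume $K=K(\hq)>\kappa$. Let $b=|\hq|^2$, and let $\partial$ denote the derivative at $b$ in the direction $\omega b=\mu|q|^2$. Both means are homogeneous of degree one, $\cM_+$ is convex, and $\cM_-$ is concave. Hence
\[
\partial\cM_-\ge\cM_-(\omega b),\qquad \partial\cM_+\le\cM_+(\omega b)\le\kappa^2\cM_-(\omega b).
\]
Rescaling $b$ does not change $K$. By Lemma~\ref{lem:direction}(ii), the derivative of $K^2$ along $v$ is thus
\[
-\partial\Big(\frac{\cM_+}{\cM_-}\Big)=\frac{K^2\,\partial\cM_--\partial\cM_+}{\cM_-(b)}\ge(K^2-\kappa^2)\frac{\cM_-(\omega b)}{\cM_-(b)}\ge K^2-\kappa^2 ,
\]
where the last step uses $\omega\ge1$. The chain rule finishes the proof.
\end{proof}

\subsection{Well-conditioned systems have short memory}

Let $\cR$ be the set of functions $g/Q$, where $\deg g\le3n$ and $Q$ is a product of at most three stable polynomials, each of degree at most $n$ and condition number at most $5\kappa$. The next lemma rests on a Bernstein-type inequality for rational functions; see~\cite{Dya} for inequalities of this kind.

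\begin{lemma}\label{lem:decay}
Let $\ell=\lceil132\kappa n\rceil$. Then $\|U_{\ge j\ell}\|\le2^{-j}\|U\|$ for all $U\in\cR$ and all integers $j\ge0$.
\end{lemma}

\begin{proof}
Let $U=g/Q\ne0$ and put $\widetilde U=z^{3n}g(1/z)/Q$. On $\T$ we have $|\widetilde U|=|U|$. Away from the zeros of $g$,
\[
\Re\frac{zU'}{U}+\Re\frac{z\widetilde U'}{\widetilde U}=3n-2\Re\frac{zQ'}Q\le33\kappa n ,
\]
because Bernstein's inequality for each factor gives $|Q'/Q|\le15\kappa n$. Multiplying by $|U|^2$ and integrating yields
\[
\sum_kkU_k^2+\sum_kk\widetilde U_k^2\le33\kappa n\|U\|^2 .
\]
Hence $\|U_{\ge\ell}\|^2\le\|U\|^2/4$. The backward shift $(U-U(0))/z=(g-U(0)Q)/(zQ)$ lies again in $\cR$. So $z^{-\ell}U_{\ge\ell}\in\cR$, and the claim follows by induction.
\end{proof}

\section{Learning well-conditioned systems}\label{sec:learning}

\begin{algo}[Gradient descent with a penalty]\label{alg:gd}
Start at $\theta=0$ and repeat $k$ times
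\[
\theta\leftarrow\theta-\gamma\nabla(L+\Phi)(\theta).
\]
In the stochastic version, replace $L$ at each step by $L_i$ for a uniformly random $i$. Return the last iterate. If a gradient was undefined, or if the last iterate is unstable or has $\|\hG\|>3$, return the zero system instead.
\end{algo}

The final check serves only to bound the risk on an unlikely event. To measure how often the inputs are atypical, put
\[
p=\frac{\kappa^{12}n^2}{NT}\ \text{ in general},\qquad
p=\kappa^2n\exp\Big(-\frac{NT}{c_0\kappa^{10}n}\Big)\ \text{ for sub-Gaussian inputs}.
\]
Here and below $c_0$ is a sufficiently large constant.

\begin{theorem}\label{thm:main}
Suppose that the true system is stable, $\cond(q)\le\kappa$ and $\|G\|\le1$. Let $N\ge1$, $T\ge c_0\kappa^6n$ and $0<\varepsilon\le1/10$. With $1/\gamma=\poly(\kappa)\,n\log(2n)$ and any $k\ge\poly(\kappa)\,n\log^3(2n)/\varepsilon$, Algorithm~\ref{alg:gd} returns a stable system with $n$ states such that
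\[
\E f(\hTheta)-f(\Theta)\le\E\|\hG-G\|^2\le O\Big(\frac{\kappa^9\bar\sigma^2n}{NT}+p+\varepsilon\Big).
\]
The stochastic version satisfies the same bound for suitable $k$ and $1/\gamma$ polynomial in $n$, $\kappa$, $N$, $1/\varepsilon$ and the mean squared output $L(0)$.
\end{theorem}

The optimization error $\varepsilon$ affects only the running time. Taking it below the other terms gives the upper bounds of Theorem~\ref{thm:intro}. The normalization of~\cite{HMR} implies $\|G\|\le|D|+1/\tau_1=O(1)$, so after rescaling the outputs the theorem covers every system in their main theorem.

\medskip\noindent\emph{Computational complexity.} For constant $\kappa$, a full gradient takes $O(nNT)$ operations by back-propagation. If $\bar\sigma$ is also constant, excess risk $\varepsilon$ takes $\widetilde O(n^4/\varepsilon^2)$ operations in total, and $\widetilde O(n^3/\varepsilon^2)$ for sub-Gaussian inputs. The count that follows from~\eqref{eq:old} is $O(n^6/\varepsilon^2)$, before the cost of the projections.

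\medskip
For the second algorithm, define the empirical inner product
\[
\ip{U,V}_S=\frac1M\sum_S(U*x)_t(V*x)_t ,
\]
with seminorm $\|\cdot\|_S$. The Gauss--Newton matrix $\Sigma_\theta$ is the symmetric matrix with $d^\top\Sigma_\theta d=\|J_\theta d\|_S^2$. We take Levenberg--Marquardt steps~\cite{Mar}, and decrease the damping and the penalty together.

\begin{algo}[Damped Gauss--Newton]\label{alg:gn}
Start at $\theta=0$. For $\lambda=1,\frac12,\frac14,\dots$, as long as $\lambda\ge\varepsilon$, repeat $k$ times
\[
\theta\leftarrow\theta-\gamma(\Sigma_\theta+\lambda I)^{-1}\nabla(L+\lambda\Phi)(\theta).
\]
\end{algo}

\begin{theorem}\label{thm:linear}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\delta<1$ and $\varepsilon\ge c_0\kappa^9\bar\sigma^2n/(\delta NT)$. Run Algorithm~\ref{alg:gn} with $1/\gamma=\poly(\kappa)\,n\log(2n)$ and $k=\poly(\kappa)\,n\log^3(2n)$. With probability at least $1-\delta-O(p)$, it returns a stable system with $\|\hG-G\|^2\le3\varepsilon$ after at most $k\log_2(2/\varepsilon)$ steps.
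\end{theorem}

The proofs have three parts. We control the inputs (Lemma~\ref{lem:design}), control the noise (Lemma~\ref{lem:noise}), and deduce that the empirical objective is benign (Lemma~\ref{lem:benign}). Throughout, $\Lambda=25\kappa^4$.

\begin{lemma}\label{lem:design}
If $T\ge c_0\kappa^6n$, then with probability $1-O(p)$,
\begin{equation}\label{eq:design}
|\ip{U,V}_S-\ip{U,V}|\le\frac{\|U\|\|V\|}{10\Lambda}\qquad\text{for all }U,V\in\cR .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:design}. The noise enters through the linear functional
\[
Z(U)=\frac1M\sum_Se_t(U*x)_t .
\]
Lemma~\ref{lem:decay} lets us bound it without a covering argument, and so without logarithms.

\begin{lemma}\label{lem:noise}
There is a random variable $\zeta\ge0$ with $\E\zeta^2\le4\ell\bar\sigma^2/M$ such that $|Z(U)|\le\zeta\|U\|$ for all $U\in\cR$.
\end{lemma}

\begin{proof}
We have $Z(U)=\sum_kU_kZ_k$ with $Z_k=\frac1M\sum_Se_tx_{t-k}$. Given all the $e_t$, the terms of $Z_k$ are independent and centered. So $\E Z_k^2\le\bar\sigma^2/M$. Put
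\[
\zeta=\sum_{j\ge0}2^{-j}\Big(\sum_{j\ell\le k<(j+1)\ell}Z_k^2\Big)^{1/2}.
\]
Cauchy--Schwarz on each block and Lemma~\ref{lem:decay} give $|Z(U)|\le\zeta\|U\|$. Minkowski's inequality gives $(\E\zeta^2)^{1/2}\le2(\ell\bar\sigma^2/M)^{1/2}$.
\end{proof}

Let $\theta^*$ be the true parameters. For $0<\lambda\le1$ define
\begin{align*}
\Psi_\lambda(\theta)&=\frac{L(\theta)-L(\theta^*)}\lambda+\Phi(\theta)=\frac{\|E\|_S^2-2Z(E)}{\lambda}+\Phi(\theta),\\
\cU_\lambda&=\{\theta:\ \hq\text{ is stable},\ K(\hq)\le2\kappa,\ \|E\|^2\le4\lambda\}.
\end{align*}

\begin{lemma}\label{lem:benign}
Suppose that $\|G\|\le1$, that \eqref{eq:design} holds, and that $\zeta^2\le\lambda/100$. Then on $\cU_\lambda$,
\begin{equation}\label{eq:lower}
\Psi_\lambda\ge\frac{0.8\|E\|^2-10\zeta^2}{\lambda}+\Phi .
\end{equation}
Moreover, $\Psi_\lambda$ is $(\beta,R,\nu)$-benign on $\cU_\lambda$ for $P_\theta=I+\Sigma_\theta/\lambda$, with
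\[
\beta=\poly(\kappa)\,n\log(2n),\qquad R=\poly(\kappa)\log(2n),\qquad \nu=16\Lambda^2\zeta^2/\lambda .
\]
For $\lambda=1$ the same holds for $P_\theta=I$.
\end{lemma}

\begin{proof}
On $\cU_\lambda$ we have $\|\hG\|\le3$ and, by Lemma~\ref{lem:penalty}(i), $\cond(\hq)\le5\kappa$. So $\hG$, $E$ and every $J_\theta d$ lie in $\cR$. By~\eqref{eq:modulus}, $1/(5\kappa)\le|\hq|\le5\kappa$ on the closed disc. Hence $\cU_\lambda$ is bounded and its limit points are stable, so it is compact. Inequality~\eqref{eq:lower} follows from $\|E\|_S^2\ge0.9\|E\|^2$ and $2\zeta\|E\|\le0.1\|E\|^2+10\zeta^2$. We now check Definition~\ref{def:benign}.

\emph{Condition (a).} Stability is an open condition, so a boundary point has $\|E\|^2=4\lambda$ or $K=2\kappa$. Then~\eqref{eq:lower} gives $\Psi_\lambda\ge3.1$ or $\Psi_\lambda\ge8.9$, respectively.

\emph{Condition (b).} Suppose $\theta+td\in\cU_\lambda$ for $0\le t\le1$. Write $\hq_t$ and $\hG_t$ for the corresponding functions, and use dots for derivatives in $t$. Put $W=J_\theta d-d_D$, so that $\|J_\theta d\|^2=d_D^2+\|W\|^2$. Differentiating $(\hs+td_s)/(\hq+td_q)$ gives
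\[
\dot G_t=d_D+W\frac{\hq^2}{\hq_t^2},\qquad \ddot G_t=-2W\frac{\hq^2}{\hq_t^2}\cdot\frac{d_q}{\hq_t}
\]
for the first two derivatives of $\hG_t$. Both lie in $\cR$, because $W\hq^2$ is a polynomial of degree at most $2n$. On $\T$ we have $|\hq/\hq_t|\le25\kappa^2$ and $|d_q/\hq_t|\le\chi$, where $\chi=5\kappa\sqrt n\|d\|$. Since $\|\hG_t-G\|$ and $\zeta$ are $O(\sqrt\lambda)$, the second derivative of $L/\lambda$ along the segment is
\[
\frac2\lambda\Big(\|\dot G_t\|_S^2+\ip{\hG_t-G,\ddot G_t}_S-Z(\ddot G_t)\Big)
\le\poly(\kappa)\Big(\frac{\|J_\theta d\|^2}\lambda+\frac{\chi\|J_\theta d\|}{\sqrt\lambda}\Big).
\]

For the penalty, the first two derivatives of $\log|\hq_t(z)|^2$ are bounded by $2\chi$ and $2\chi^2$. So those of $\log\cM_\pm(|\hq_t|^2)$ are bounded by $2\chi$ and $(2+4r)\chi^2$. As $K^2/\kappa^2\le4$, the derivative of $\Phi$ along the segment is $O(r\chi^2)$-Lipschitz. Altogether,
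\[
\Psi_\lambda(\theta+d)-\Psi_\lambda(\theta)-\ip{\nabla\Psi_\lambda(\theta),d}\le\poly(\kappa)\Big(\frac{\|J_\theta d\|^2}\lambda+n\log(2n)\|d\|^2\Big).
\]
For $P_\theta=I+\Sigma_\theta/\lambda$ we conclude with $\|J_\theta d\|^2\le2\|J_\theta d\|_S^2$. For $\lambda=1$ and $P_\theta=I$ we conclude with
\begin{equation}\label{eq:J}
\|J_\theta d\|\le|d_D|+5\kappa\big(\|d_s\|+3\|d_q\|_\infty\big)=O(\kappa\sqrt n)\|d\| .
\end{equation}

\emph{Condition (c).} Take $v$ from Lemma~\ref{lem:direction}. Here $\|\omega\|_\infty\le\cond(q)^2\cond(\hq)^2\le\Lambda$. Hence $\|v\|\le\poly(\kappa)\log(2n)$ and $\|J_\theta v\|_S^2/\lambda\le5\Lambda^2$, so $\|v\|_\theta\le R$ in both cases. By Lemma~\ref{lem:direction}(i), \eqref{eq:design}, Lemma~\ref{lem:noise} and Lemma~\ref{lem:penalty}(ii),
\[
\ip{\nabla\Psi_\lambda,v}=\frac{2\ip{E,J_\theta v}_S-2Z(J_\theta v)}\lambda+\ip{\nabla\Phi,v}\ge\frac{1.8\|E\|^2-2\Lambda\zeta\|E\|}\lambda+2\Phi .
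\]
On the other hand,
\begin{equation}\label{eq:upper}
\Psi_\lambda\le\frac{1.1\|E\|^2+2\zeta\|E\|}\lambda+\Phi .
\end{equation}
Subtracting and minimizing over $\|E\|$, we find
\[
\ip{\nabla\Psi_\lambda,v}-\tfrac32\Psi_\lambda\ge\frac{0.15\|E\|^2-(2\Lambda+3)\zeta\|E\|}{\lambda}\ge-\frac{(2\Lambda+3)^2\zeta^2}{0.6\lambda}\ge-\frac\nu2 ,
\]
where the last step uses $\Lambda\ge25$. If $\Psi_\lambda>\nu$, this gives $\ip{\nabla\Psi_\lambda,v}\ge\Psi_\lambda$.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the event that \eqref{eq:design} holds and $\zeta\le1/10$. It fails with probability at most $O(p)+100\,\E\zeta^2$. The returned system always has $\|E\|^2\le16$, so failure contributes $O(p+\E\zeta^2)$ to the expected error.

On this event Lemma~\ref{lem:benign} applies with $\lambda=1$ and $P_\theta=I$. We have $0\in\cU_1$, and $\Psi_1(0)\le1.3$ by~\eqref{eq:upper}. Algorithm~\ref{alg:gd} is gradient descent on $\Psi_1$. With $\gamma=1/\beta$ and $k\ge2\beta R^2/\varepsilon$, Proposition~\ref{prop:opt}(i) gives $\theta_k\in\cU_1$ and $\Psi_1(\theta_k)\le\nu+\varepsilon$. So $\theta_k$ passes the final check, and~\eqref{eq:lower} gives $\|E\|^2=O(\Lambda^2\zeta^2+\varepsilon)$. By Lemma~\ref{lem:noise}, $\Lambda^2\E\zeta^2=O(\kappa^9\bar\sigma^2n/(NT))$.

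For the stochastic version, fix a sample in the same event. On $\cU_1$ we have $\sqrt{L(\theta)}\le\sqrt{L(0)}+\|\hG\|_S\le\sqrt{L(0)}+4$. Cauchy--Schwarz gives $|\ip{\nabla L_i,d}|\le2N\sqrt{L(\theta)}\,\|J_\theta d\|_S$. The proof of condition (b) shows that $\|\nabla\Phi\|=O(\kappa\sqrt n)$. By~\eqref{eq:J}, the stochastic gradients are thus bounded by
\[
\Gamma=O\big(\kappa N\sqrt n\,(1+\sqrt{L(0)})\big).
\]
We apply Proposition~\ref{prop:opt}(ii) and argue as before. Its failure event adds at most $16\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemmas~\ref{lem:design} and~\ref{lem:noise} and Markov's inequality, with probability at least $1-\delta-O(p)$ both \eqref{eq:design} and $16\Lambda^2\zeta^2\le\varepsilon$ hold. Then Lemma~\ref{lem:benign} applies to every $\lambda\in[\varepsilon,1]$, with $\nu\le1$.

Take $\gamma=1/\beta$ and $k=\lceil2\beta R^2\rceil$. Stage $\lambda$ of the algorithm is the iteration of Proposition~\ref{prop:opt}(i) for $\Psi_\lambda$ and $P_\theta=I+\Sigma_\theta/\lambda$. Suppose it starts in $\cU_\lambda$ with $\Psi_\lambda\le2$, as the first stage does. Then it ends in $\cU_\lambda$ with $\Psi_\lambda\le1$, and~\eqref{eq:lower} gives $\|E\|^2\le1.375\lambda$. The end point therefore lies in $\cU_{\lambda/2}$, and $\Psi_{\lambda/2}=2\Psi_\lambda-\Phi\le2$ there. So the induction continues. The last stage has $\lambda<2\varepsilon$, which gives $\|E\|^2\le3\varepsilon$.
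\end{proof}

\begin{remark}[Robustness]\label{rem:robust}
Suppose the outputs contain a further disturbance $e'$, which may depend on the inputs, and let $b^2=\frac1M\sum_S(e'_t)^2$. Under~\eqref{eq:design}, Cauchy--Schwarz bounds its contribution to $Z(U)$ by $2b\|U\|$. Replacing $\zeta$ by $\zeta+2b$ adds $O(\kappa^8\E b^2)$ to the bound on $\E\|\hG-G\|^2$ in Theorem~\ref{thm:main}. This covers initial states that depend on the inputs. It also covers data from a system $G'$ of arbitrary order, for which $\E b^2\le\|G'-G\|^2$.
\end{remark}

\begin{remark}[One pass]\label{rem:onepass}
Let $\ell''=\ell\lceil\log_2(200\Lambda/\varepsilon)\rceil$, and replace $\hG$ by $\hG_{<\ell''}$ in the loss. The loss then depends on the data only through $O(\ell''^2)$ empirical second moments, which can be accumulated in one pass. The full-gradient part of Theorem~\ref{thm:main} still holds. Indeed, truncating the arguments of $\ip{\cdot,\cdot}_S$ and $Z$ only deletes tail blocks in the proofs of Lemmas~\ref{lem:design} and~\ref{lem:noise}. The omitted signal $G_{\ge\ell''}*x$ falls under Remark~\ref{rem:robust}, with $\E b^2\le(\varepsilon/\Lambda)^2$.
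\end{remark}

\section{Consequences for improper learning}\label{sec:improper}

As observed in~\cite{HMR}, multiplying $s$ and $q$ by a common factor preserves $G$ and may improve the denominator. The next corollary strengthens their Theorem 6.2 in the same way that Theorem~\ref{thm:main} strengthens their main theorem.

\begin{corollary}
Let $\|G\|\le1$, and suppose that $q$ divides a stable polynomial $\tilde q$ of degree at most $n'$, where $n'\ge n$, $\deg(\tilde q/q)\le n'-n$ and $\cond(\tilde q)\le\kappa$. Then Theorems~\ref{thm:main} and~\ref{thm:linear} hold for a model with $n'$ states, with $n'$ in place of $n$. If $A$ has spectral radius at most $\alpha<1$, one may always take $\kappa=3$ and $n'=n\lceil\ln(2n)/(1-\alpha)\rceil$.
\end{corollary}

\begin{proof}
For the first claim, apply the theorems to $G=D+(s\tilde q/q)/\tilde q$. For the second, write $q=\prod_{i=1}^n(1-\lambda_iz)$, let $j=n'/n$, and take $\tilde q=\prod_i(1-\lambda_i^jz^j)$. Since $|\lambda_i|^j\le1/(2n)$, we have $\cond(\tilde q)\le\big(\frac{2n+1}{2n-1}\big)^n\le3$.
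\end{proof}

\section{Lower bounds}\label{sec:lower}

The rate is optimal already for $q=1$, where $\kappa=1$. The argument is the standard one of Assouad; \cite{Lee} has a related bound.

\begin{proposition}
Let the noise be i.i.d.\ Gaussian, let the initial states be zero, and let $T\ge2n$. For every estimator there is a system with $q=1$ and $\|G\|\le1$ such that
\[
\E f(\hTheta)-f(\Theta)\ge\min\Big\{\frac18,\ \frac{\sigma^2n}{32NT}\Big\}.
\]
\end{proposition}

\begin{proof}
Let $\delta^2=\min\{1/n,\sigma^2/(4NT)\}$ and $G=\delta\sum_{k=1}^n\pm z^k$, with uniformly random signs. Flipping one sign changes the law of the data by at most $2NT\delta^2/\sigma^2\le1/2$ in Kullback--Leibler divergence. By Pinsker's inequality the total variation distance is at most $1/2$. So for each $1\le k\le n$ we have $|E_k|\ge\delta$ with probability at least $1/4$. These coefficients have weight at least $1/2$ in~\eqref{eq:risk}, so the average excess risk is at least $n\delta^2/8$.
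\end{proof}

Next we show that some dependence on $\kappa$ is needed for descent from zero, even with unlimited data. We have not tried to optimize the exponents of $\kappa$ in either direction.

\begin{proposition}
For all large $n$ there is a stable system of order $n$, with $\|G\|=1$ and $\cond(q)=\kappa=19^n$, such that gradient flow on $\|E\|^2+\Phi$ from $\theta=0$ has $\|E\|^2\ge1/2$ up to time $\kappa^{\Omega(1)}$.
\end{proposition}

\begin{proof}
Let $q=(1-0.9z)^n$ and $G=q^{-1}/\|q^{-1}\|$. The coefficients of $q^{-1}$ up to degree $2n$ are positive and sum to at most $\binom{3n}n\le(27/4)^n$. Cauchy--Schwarz at $z=0.99$ gives $\|q^{-1}\|\ge\sqrt{1-0.99^2}/q(0.99)\ge9^n/8$. So $\|G_{<2n+1}\|\le\delta$, where $\delta=8(3/4)^n$.

Suppose $\|\theta\|^2\le\delta/n$. Then $\|\hq-1\|_\infty\le\sqrt\delta$, so for large $n$ the model is stable, the penalty vanishes near $\theta$, and $\|E\|^2\ge1/2$. We have $J_\theta\theta=\hD+\hs/\hq^2$, and hence
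\[
\ip{J_\theta\theta,\hG}=\hD^2+\int\Re(1/\hq)|\hH|^2\ge0 .
\]
Also, $J_\theta\theta$ is within $O(\delta\|\theta\|)$ of $\hD+\hs(3-2\hq)$, which is a polynomial of degree at most $2n$ and norm $O(\|\theta\|)$. Thus $\ip{J_\theta\theta,G}=O(\delta\|\theta\|)$, and
\[
\tfrac{d}{dt}\|\theta\|^2=-4\ip{J_\theta\theta,\hG-G}\le O\big(\delta\sqrt{\delta/n}\big).
\]
Reaching $\|\theta\|^2=\delta/n$ therefore takes time $\Omega(1/\sqrt{n\delta})=e^{\Omega(n)}=\kappa^{\Omega(1)}$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

Write $\Psi_j=\Psi(\theta_j)$ and $\nabla_j=\nabla\Psi(\theta_j)$.

\emph{Part (i).} Suppose $\theta_j\in\cU$ and $\Psi_j\le2$. By (a), $\theta_j$ is an interior point. By (b), $\Psi\le\Psi_j$ on any initial part of the segment $[\theta_j,\theta_{j+1}]$ that lies in $\cU$. So the segment cannot reach the boundary, and
\[
\Psi_{j+1}\le\Psi_j-\frac{\nabla_j^\top P_{\theta_j}^{-1}\nabla_j}{2\beta}.
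\]
If $\Psi_j>\nu$, then (c) and Cauchy--Schwarz give $\nabla_j^\top P_{\theta_j}^{-1}\nabla_j\ge\Psi_j^2/R^2$. Hence, if $\Psi_k>\nu$, we have $1/\Psi_{j+1}\ge1/\Psi_j+1/(2\beta R^2)$ for all $j<k$. Summing gives $\Psi_k\le2\beta R^2/k$.

\emph{Part (ii).} Our choices give $k\gamma^2(\beta\Gamma^2+\Gamma^4)\le\varepsilon^3$. Consider the martingale with increments $\gamma\ip{\nabla_j,\nabla_j-g_j}$, stopped when an iterate first leaves $\cU$. Its variance at time $k$ is at most $k\gamma^2\Gamma^4\le\varepsilon^3$. By Kolmogorov's inequality, it stays in $[-\varepsilon,\varepsilon]$ with probability at least $1-\varepsilon$. Assume that it does.

If the first $j$ segments lie in $\cU$, summing (b) gives
\begin{equation}\label{eq:sgd}
\Psi_j\le\Psi_i-\gamma\sum_{i\le l<j}\|\nabla_l\|^2+3\varepsilon\qquad(i\le j).
\end{equation}
In particular $\Psi_j\le2+3\varepsilon$. On any initial part of the next segment that lies in $\cU$, the function $\Psi$ exceeds $\Psi_j$ by at most $\gamma\Gamma^2+\beta\gamma^2\Gamma^2/2\le2\varepsilon$. As $2+5\varepsilon<3$, this segment does not reach the boundary either. So~\eqref{eq:sgd} holds for all $j\le k$.

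Suppose that $\Psi_i>\nu+\varepsilon$ for all $i\le k$. Then (c) gives $\|\nabla_i\|\ge\varepsilon/R$, and~\eqref{eq:sgd} gives $\Psi_k\le2-3+3\varepsilon<0$, a contradiction. So $\Psi_i\le\nu+\varepsilon$ for some $i\le k$, and~\eqref{eq:sgd} gives $\Psi_k\le\nu+4\varepsilon$. \qed

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

As in~\cite{Lee}, we prove concentration in the frequency domain. Let
\[
\eta=\frac1{200\Lambda},\qquad j_0=\lceil\log_2(1/\eta)\rceil,\qquad \ell'=j_0\ell=O(\kappa^2n).
\]
The assumption on $T$ ensures that $\ell'\le\eta T\le T_1$.

\emph{Step 1: concentration.} For an integer interval $I\subseteq(0,T]$, let $x^I$ be the sequence $x$ set to zero outside $I$. If $\deg U<\ell'$, then
\[
\sum_{i=1}^N\|U*x^I\|^2=\int|U|^2\psi_I,\qquad
\psi_I(e^{\mathrm i\vartheta})=\sum_{i=1}^N\ \sum_{\substack{t,t'\in I\\|t-t'|<\ell'}}x_tx_{t'}\cos((t-t')\vartheta).
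\]
For fixed $\vartheta$, $\psi_I$ is a quadratic form in the inputs with mean $N|I|$. Its symmetric matrix $Y$ has operator norm $\|Y\|\le2\ell'$ and satisfies $\|Y\|_F^2\le2\ell'NT$.

With bounded fourth moments, the variance of this form is $O(\|Y\|_F^2)$. So a deviation of $\eta NT/2$ has probability $O(\ell'/(\eta^2NT))$. For independent centered sub-Gaussian variables, the Hanson--Wright inequality~\cite{RV} bounds the probability of a deviation $\tau$ by
\[
2\exp\big(-\Omega(\min\{\tau^2/\|Y\|_F^2,\ \tau/\|Y\|\})\big).
\]
For $\tau=\eta NT/2$ this is $2\exp(-\Omega(\eta^2NT/\ell'))$.

By Bernstein's inequality, the maximum modulus of a trigonometric polynomial of degree at most $\ell'$ is at most twice its maximum over $8\ell'$ equally spaced points. We take a union bound over these points and over the four intervals $(0,T']$ and $(T'-\ell',T']$ with $T'\in\{T_1,T\}$. With probability $1-O(p)$, all four intervals satisfy
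\begin{equation}\label{eq:intervals}
\Big|\sum_{i=1}^N\|U*x^I\|^2-N|I|\,\|U\|^2\Big|\le\eta NT\|U\|^2\qquad\text{whenever }\deg U<\ell' .
\end{equation}
The rest of the proof assumes~\eqref{eq:intervals}.

\emph{Step 2: polynomials.} Let $\deg U<\ell'$ and $T'\in\{T_1,T\}$. Up to time $T'$, the sequence $U*x^{(0,T']}$ agrees with $U*x$. After time $T'$ it agrees with $U*x^{(T'-\ell',T']}$, whose energy summed over $i$ is at most $2\eta NT\|U\|^2$. Hence $\sum_i\sum_{t\le T'}(U*x)_t^2$ is within $3\eta NT\|U\|^2$ of $NT'\|U\|^2$. Subtracting the two cases and dividing by $M\ge3NT/4$ gives $|\|U\|_S^2-\|U\|^2|\le8\eta\|U\|^2$. This bounds the operator norm of a symmetric form, so
\begin{equation}\label{eq:head}
|\ip{U,V}_S-\ip{U,V}|\le8\eta\|U\|\|V\|\qquad(\deg U,\deg V<\ell').
\end{equation}
Also, for every delay $k\ge0$,
\begin{equation}\label{eq:shift}
\|z^kU\|_S^2\le\frac1M\sum_{i=1}^N\|U*x^{(0,T]}\|^2\le2\|U\|^2 .
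\end{equation}

\emph{Step 3: tails.} Let $U,V\in\cR$ have norm one. Lemma~\ref{lem:decay} gives $\|U_{\ge\ell'}\|\le\eta$. Splitting the tail into blocks of length $\ell$ and using~\eqref{eq:shift}, we get
\[
\|U_{\ge\ell'}\|_S\le\sqrt2\sum_{j\ge j_0}2^{-j}\le3\eta .
\]
By~\eqref{eq:head}, $\|U_{<\ell'}\|_S\le1.1$. The same bounds hold for $V$. Expanding both inner products into heads and tails, we conclude that
\[
|\ip{U,V}_S-\ip{U,V}|\le8\eta+6.6\eta+10\eta^2\le20\eta=\frac1{10\Lambda}.
\]
This proves the lemma. \qed

\end{document}
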